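# The Guaranteed Stability Region of ARQ Scheduling over ON/OFF Channels with Arbitrary Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study downlink scheduling with ARQ feedback under a constraint on the average number of transmissions. The ON/OFF channels are independent, stationary and ergodic, with known laws and arbitrary memory. We ask how small the stability region can be, given the region of a genie-aided scheduler that sees all past channel states. We give an explicit region that time sharing among belief-threshold policies always supports. When the genie's beliefs are bounded away from zero, this region is exactly the worst case, and finite-order Markov channels approach it. We also prove a cube law. If the genie's largest single-user throughput gain over blind scheduling is $\Delta_G$, then that of ARQ feedback is at least $\frac{9}{4\ln 2}\Delta_G^3$. The exponent and the constant are best possible.

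## I. Introduction

A scheduler that relies on ARQ feedback observes a channel only when it transmits on it. To save energy it should skip the slots that look bad, but each skipped slot removes an observation that later predictions may need.

For two-state Markov channels, this tradeoff is well understood through Whittle's relaxation [2]–[4]. Ouyang, Eryilmaz and Shroff [1] found a throughput-optimal policy under an average transmission constraint. In an example, they placed its stability region $\Lambda$ between a region $\Lambda_{NoFb}$ that ignores feedback and a region $\Lambda_{Genie}$ in which all past states are revealed. Under per-slot constraints, related bounds appear in [5]–[7]. In particular, ARQ feedback matches the genie's sum throughput for two identical users [5].

These results use the fact that one observation of a first-order channel replaces the whole past. With longer memory, a single missing observation can spoil many predictions, and $\Lambda_{Genie}$ no longer determines $\Lambda$. This suggests a question about the three regions of [1]: *given the outer region, how close can the middle one be to the inner one?* To our knowledge, it has not been studied.

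The closest work in method is that of Gossner and Tomala [8], who use an entropy balance to characterize the beliefs of an imperfect observer with a fixed observation mechanism (see also [9]). Here the observer chooses what to observe, and one channel must defeat every policy. The same feedback model is known in online learning as apple tasting [10], where the object of study is the number of mistakes relative to a hypothesis class.

We make three contributions.

- We give an explicit region $\Lambda_{\min}$, computed from the laws of the genie's beliefs alone, that is contained in $\Lambda$. No bound on the memory or mixing time is needed.
- For belief laws supported away from zero, we show that $\Lambda_{\min}$ is the intersection of the stability regions of all channels with those laws. The proof builds a channel whose good slots are determined long in advance, while its bad slots are told apart only by the recent past.
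- We deduce the sharp cube law stated in the abstract.

## II. System Model

### A. Downlink Scheduling Problem

We use the model of [1] with a more general channel. There are $N$ users with independent channels. Each $C_i[t]\in\{0,1\}$, $t\in\mathbb Z$, is stationary and ergodic with mean $b_i\in(0,1)$, and its law is known.

Scheduling starts at slot $0$. The decision $a_i[t]\in\{0,1\}$ is made before $C_i[t]$ is seen. The state is revealed at the end of the slot if and only if $a_i[t]=1$. Dummy packets are allowed. Policies must satisfy
$$\limsup_{n\to\infty}\frac1n\,\mathbb E\sum_{t<n}\sum_{i=1}^N a_i[t]\le M. \tag{1}$$

The arrivals $A_i[t]$ are i.i.d. with mean $\lambda_i$ and independent of the channels. The queues obey $q_i[t+1]=(q_i[t]-a_i[t]C_i[t])^++A_i[t]$.

### B. Belief Values

We drop the user index when discussing one channel. Let $\pi[t]$ be the probability that $C[t]=1$ given the scheduler's observations. The *genie's belief* is
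$$\xi[t]=\Pr(C[t]=1\mid C[t-1],C[t-2],\dots).$$
We call its distribution $\nu$ the *belief law*, and let $f:(0,1]\to[0,1]$ be the quantile function of $\nu$. For a two-state Markov channel, $\nu$ has mass $1-b$ at $p_{01}$ and mass $b$ at $p_{11}$.

Logarithms are natural. We write $h$ for the binary entropy function, $D$ for binary relative entropy, and $H$ for Shannon entropy.

### C. Stability Regions and Rate Curves

A queue is stable if it converges in distribution. The region $\Lambda$ is the closure of the set of arrival rates that can be stabilized subject to (1). The regions $\Lambda_{NoFb}$ and $\Lambda_{Genie}$ are defined likewise, with no state and with every state revealed at the end of each slot. (The genie of [1] is defined under (1), although the formula displayed there serves one user per slot. We follow the definition.)

For a subsidy $\omega\in[0,1]$, let
$$S(\omega)=\sup_n\frac1n\max\ \mathbb E\sum_{t<n}(1-a[t])(\omega-C[t]), \tag{2}$$
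where the maximum is over single-user ARQ policies. This is the value of Whittle's subsidy problem minus the value of always transmitting. The supremum is also a limit, by superadditivity. Define the *rate curve*
$$R(x)=\min_{0\le\omega\le1}\{b+S(\omega)-\omega(1-x)\},\qquad 0\le x\le1. \tag{3}$$

The following standard decomposition is proved in Appendix A.

**Lemma 1.** *We have $\max_x\{R(x)-\omega x\}=b-\omega+S(\omega)$, and*
$$\Lambda=\Big\{\lambda\ge0:\ \lambda_i\le R_i(x_i)\ \text{for all } i,\ \text{for some } x\in[0,1]^N \text{ with } \textstyle\sum_i x_i\le M\Big\}. \tag{4}$$
*The region $\Lambda_{NoFb}$ has the same form with curve $bx$. So does $\Lambda_{Genie}$, with curve $G(x)=\int_{1-x}^1f$.*

Thus knowing $\Lambda_{Genie}$ for every budget $M$ is equivalent to knowing $\nu_1,\dots,\nu_N$.

## III. Guaranteed Throughput of Threshold Policies

For $z\in(0,1]$, define
$$s(z)=\frac1z\int_0^z f,\qquad I(z)=z\,h(s(z))-\int_0^z h(f),\qquad d(z)=\frac{I(z)}{h(s(z))},$$
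with $d(z)=0$ if $s(z)=0$. Set
$$S_{\min}(\omega)=\max\Big\{(\omega-b)^+,\ \sup_z\,(\omega-s(z))^+d(z)\Big\}.$$
Let $R_{\min}$ and $\Lambda_{\min}$ be obtained from $S_{\min}$ through (3) and (4). Equivalently, $R_{\min}$ is the least concave function above the points
$$(0,0),\qquad(1,b),\qquad\big(1-d(z),\ b-s(z)d(z)\big),\quad 0<z\le1.$$

**Threshold policy $\phi_s$:** *Transmit in slot $t$ if and only if $\pi[t]>s$.*

The next proposition is proved in Appendix B.

**Proposition 1.** *Consider any stationary ergodic channel with belief law $\nu$. If $s=s(z)>0$ and $\omega\in[s,1]$, then under $\phi_s$,*
$$\liminf_{n\to\infty}\frac1n\,\mathbb E\sum_{t<n}(1-a[t])(\omega-C[t])\ge(\omega-s)\,d(z).$$
*Consequently $S\ge S_{\min}$ and $R\ge R_{\min}$.*

**Remark:** The formula has a simple reading. Suppose the scheduler can recognize the worst fraction $z$ of the slots, but cannot tell these slots apart. Its belief in them is then $s(z)$. Observing all of them would recover $I(z)$ nats per slot about the missing past, and each one that is skipped sets this recovery back by $h(s(z))$ nats. The two effects balance at the idle fraction $d(z)$.

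## IV. The Worst-Case Stability Region

Our main result is that this guarantee cannot be improved. Its proof is in Appendix C.

**Proposition 2.** *Let $\nu$ have mean $b<1$ and be supported in $[\beta,1]$ for some $\beta>0$. Let $G$ and $R_{\min}$ be computed from $\nu$, and let $\epsilon>0$.*

*(i) Some stationary ergodic channel has belief law exactly $\nu$ and satisfies $R\le R_{\min}+\epsilon$ on $[0,1]$.*

*(ii) Some irreducible aperiodic Markov channel of finite order has mean $b$, has a genie curve uniformly within $\epsilon$ of $G$, and satisfies $R\le R_{\min}+\epsilon$ on $[0,1]$.*

**Corollary 1.** *All channels with belief laws $\nu_1,\dots,\nu_N$ satisfy $\Lambda\supseteq\Lambda_{\min}$. The interior of $\Lambda_{\min}$ is supported by time sharing among threshold policies, idling and always transmitting. If every $\nu_i$ is supported away from zero, then $\Lambda_{\min}$ is the intersection of the regions $\Lambda$ over all such channels.*

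**Proof:** The first two claims follow from Proposition 1 and the construction in Appendix A, restricted to these policies. For the last claim, apply Proposition 2(i) to each user. Then let $\epsilon\to0$ in (4), using compactness of the set of allowed $x$. ∎

We next measure the value of each kind of feedback by its largest throughput gain over blind scheduling at the same budget:
$$\Delta=\max_x\{R(x)-bx\}=S(b),\qquad \Delta_G=\max_x\{G(x)-bx\}=\int(b-p)^+\,d\nu(p).$$
The following result is proved in Appendix D.

**Proposition 3.** *Every stationary ergodic ON/OFF channel satisfies*
$$\Delta\ \ge\ \frac{9}{4\ln2}\,\Delta_G^3 .$$
*There is a sequence of finite-order Markov channels with $\Delta_G\to0$ and $\Delta/\Delta_G^3\to9/(4\ln2)$.*

**Remarks:**

(1) ARQ feedback is therefore useless at every budget only if the channel is i.i.d.

(2) The channels of [1] are far from the worst case. With $\rho=p_{11}-p_{01}>0$, they have $\Delta_G=\rho b(1-b)$. Pausing for one slot after each NACK idles a fraction at least $(1-b)/2$ of the slots, and each idle slot gains $b-p_{01}=\rho b$. Hence $\Delta\ge\Delta_G/2$. By Proposition 3, no linear bound holds uniformly in the order of the chain.

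## V. Numerical Illustration

We take the first user in the example of [1], with $(p_{11},p_{01})=(0.7,0.2)$ and $b=0.4$. The second row below uses the formulas of [1], [4]. The third is the worst case over channels with the same genie curve.

| Curve | $x=0.25$ | $x=0.5$ | $x=0.75$ | Largest gain |
|---|---|---|---|---|
| Genie | 0.175 | 0.300 | 0.350 | 0.120 |
| ARQ, two-state channel | 0.143 | 0.271 | 0.350 | 0.072 |
| ARQ, worst case | 0.103 | 0.206 | 0.309 | 0.011 |
| No feedback | 0.100 | 0.200 | 0.300 | 0 |

At $x=0.5$, the same inner and outer curves are consistent with an ARQ gain of about 35% and with one of about 3%.

## VI. Conclusion

For belief laws supported away from zero, we have determined exactly which arrival rates ARQ feedback guarantees once the genie-aided region is known. The guarantee follows from an entropy balance and is achieved by threshold policies. Our extremal channels have very long memory. The worst case among chains of a given order remains open, as does tightness when the support of $\nu$ reaches zero.

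## Appendix A: Proof of Lemma 1

Let $\mathcal A$ be the convex hull of the pairs $(x,\gamma)$ of expected transmissions and successes per slot of all finite-horizon single-user policies. It contains $(0,0)$ and $(1,b)$, and its points satisfy $\gamma\le\min\{x,b\}$. The upper boundary of its closure is therefore concave with slopes in $[0,1]$. By (2), $\sup_{\mathcal A}(\gamma-\omega x)=b-\omega+S(\omega)$, so this boundary is $R$.

Consider a stabilizing policy. Given the arrivals, the other channels and the policy's randomness, it acts on user $i$ as a single-user policy. Its expected service rate over $n$ slots is thus at most $R_i(x_i^n)$, where $x_i^n$ is its expected transmission rate. Stability gives $q_i[n]/n\to0$ in probability, so $\lambda_i\le\liminf_n R_i(x_i^n)$. A limit point of $(x^n)$ shows that $\lambda$ lies in the set (4).

Conversely, any point of $\mathcal A$ is realized by running an i.i.d. sequence of finite-horizon policies, each started without memory. Include a one-slot idle policy with small probability. The restart process is then aperiodic and independent of the channel, so in equilibrium the service process is stationary and ergodic. The scheduler can follow this process from the first restart onward. By Loynes' theorem [11], the queue converges in distribution whenever the mean service exceeds $\lambda_i$. Taking closures proves (4).

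The same argument applies without feedback, where $S(\omega)=(\omega-b)^+$. It also applies with the genie, where martingale convergence gives $S(\omega)=\int(\omega-p)^+d\nu(p)$. ∎

## Appendix B: Proof of Proposition 1

Let $u=f(z)\ge s$ and $c=h(s)/(1-s)$. Define $\psi=h$ on $[u,1]$. On $[0,u]$, let $\psi$ be the line through $(s,h(s))$ and $(u,h(u))$, or the tangent to $h$ at $s$ if $u=s$. Such functions are used as dual certificates in Bayesian persuasion [12].

Since $h$ is concave, $\psi$ is concave and its linear part has slope at least $-c$. Hence
$$\psi(p)\le h(p)\ \text{ for } p>s,\qquad \psi(p)\le c(1-p)\ \text{ for } p\le s. \tag{5}$$
Let $\bar h=\int h\,d\nu$, which is the entropy rate of the channel. Linearity on $[0,u]$ gives
$$\int\psi\,d\nu=z\,h(s)+\int_z^1h(f)=\bar h+I(z).$$

Under $\phi_s$, the observations are a function of the channel states. The chain rule therefore gives
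$$\sum_{t<n}\mathbb E\big[a[t]\,h(\pi[t])\big]\le H(C[0],\dots,C[n-1])=n\bar h+o(n). \tag{6}$$
Moreover, $\pi[t]$ is a conditional expectation of $\Pr(C[t]=1\mid C[0],\dots,C[t-1])$, whose law tends to $\nu$. By Jensen's inequality,
$$\sum_{t<n}\mathbb E\,\psi(\pi[t])\ge n(\bar h+I(z))-o(n). \tag{7}$$
Combining (5)–(7), we get
$$\sum_{t<n}\mathbb E\big[(1-a[t])(1-\pi[t])\big]\ge n(1-s)\,d(z)-o(n).$$
Finally, $\omega-p\ge\frac{\omega-s}{1-s}(1-p)$ whenever $p\le s\le\omega\le1$. Applying this in each idle slot completes the proof. ∎

## Appendix C: Proof of Proposition 2

### A. Proof outline

We first build a finite block from a layered random code. Each slot belongs to one of $m$ classes, and better classes are determined by older parts of the past. A scheduler that falls behind in reconstructing the past can no longer distinguish the lowest $\ell$ classes, where $\ell$ grows with its lag. We show that information lost at levels up to $j$ must be recovered at levels up to $j+1$, which bounds the gain from idling. We then join blocks into a stationary channel and pass to a Markov approximation.

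### B. A finite block

For $0<p<1$, let $\theta(p)=(\omega-p)^+/h(p)$. It is the product of the nonincreasing functions $(\omega-p)^+/(1-p)$ and $(1-p)/h(p)$. It is therefore nonincreasing, and at most $(1-\beta)/h(\beta)$ on $[\beta,1)$.

Given $\beta\le f_1\le\dots\le f_m\le1$ with $f_1<1$, put
$$s_\ell=\frac1\ell\sum_{i\le\ell}f_i,\qquad I_\ell=\frac1m\Big(\ell\,h(s_\ell)-\sum_{i\le\ell}h(f_i)\Big),\qquad\theta_\ell=\theta(s_\ell).$$

**Lemma 2.** *For every $m\ge2$, $\beta\in(0,1)$ and $\eta>0$, there is an $n$ with the following property. For all such $(f_i)$, there are functions $J_t:\{0,1\}^t\to\{1,\dots,m\}$, $t<n$, such that the block with $\Pr(C[t]=1\mid C[0],\dots,C[t-1])=f_{J_t}$ satisfies:*

*(a) Each frequency $w_i=\frac1n\sum_t\Pr(J_t=i)$ is within $\eta$ of $1/m$.*

*(b) For every $\omega\in[0,1]$ and every ARQ policy,*
$$\frac1n\,\mathbb E\sum_{t<n}(1-a[t])(\omega-C[t])\le\max\Big\{(\omega-s_m)^+,\ \max_{2\le\ell\le m}\theta_{\ell-1}I_\ell\Big\}+\eta.$$

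**Proof:** Let $n=L^{m+1}$ with $L\to\infty$. All error terms depend only on $m$, $\beta$ and $L$. A *$j$-interval* is a set of slots of the form $[kL^j,(k+1)L^j)$. It suffices to consider deterministic policies.

*Step 1: A random table.* For $2\le j\le m$, let the *key* $K_j(t)$ be the string of all states before the $j$-interval containing $t$. Thus $K_{j+1}(t)$ is a prefix of $K_j(t)$.

For every $t$, $j$ and possible key value $\kappa$, draw an independent bit $F(t,j,\kappa)$ of mean $1/j$. The bits with first argument $t$ form *row $t$* of the table. Let $J_t^\ell$ be the largest $j\in[2,\ell]$ with $F(t,j,K_j(t))=1$, or $1$ if there is none. Put $J_t=J_t^m$.

For each fixed past, $J_t^\ell$ is uniform on $\{1,\dots,\ell\}$ over the choice of row $t$, because $\frac1i\prod_{j=i+1}^{\ell}(1-\frac1j)=\frac1\ell$.

*Step 2: An oracle.* Fix a table and a policy. For the analysis only, we add side information in the spirit of the heavy-query technique of [13]. Before slot $t$, as long as some pair $(j,\kappa)$ satisfies
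$$n^{-2}\le\Pr(K_j(t)=\kappa\mid\text{all observations and answers so far})<1,$$
an oracle takes the first such pair and answers whether $K_j(t)=\kappa$. This terminates, since each answer shrinks the finite set of possible pasts.

An answer with probability $r\ge n^{-2}$ of being "yes" has entropy $h(r)\le r\ln(en^2)$. There are at most $n/L^2$ distinct keys, and each receives at most one "yes". The conditional entropies of all answers therefore have expected sum at most
$$(n/L^2)\ln(en^2)=o(n). \tag{8}$$

Let $\mathcal F_t$ be the information when the oracle stops before slot $t$. It is a function of the past states, and it determines $a[t]$. For the rest of this proof, $\pi[t]$ denotes $\Pr(C[t]=1\mid\mathcal F_t)$.

Define the *level* $\ell_t$ as the largest $j$ for which $\mathcal F_t$ does not determine $K_j(t)$, or $1$ if there is none. Every value of an undetermined key has conditional probability below $n^{-2}$.

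*Step 3: Choice of the table.* For large $L$, we claim that some table has the following two properties.

(P1) Let $N_i(B)$ count the slots of $B$ with $J_t=i$. Then, summing over the 1-intervals $B$,
$$\mathbb E\sum_B\sum_i|N_i(B)-L/m|\le2n\sqrt{m/L}.$$

(P2) Under every policy, for every $t$ and $i\le\ell_t$,
$$\big|\Pr(J_t^{\ell_t}=i\mid\mathcal F_t)-1/\ell_t\big|\le n^{-1/4}.$$

When we also average over the table, the $J_t$ are i.i.d. and uniform. Each $N_i(B)$ then has variance at most $L/m$. By Markov's inequality, (P1) holds with probability at least $1/2$.

For (P2), we combine concentration with a union bound, as in strong soft covering [14]. Condition on the rows before $t$. An atom of $\mathcal F_t$ is a set $\Omega$ of pasts. This set is determined by the earlier actions and the realized past, whichever policy produced the actions. Hence at most $4^t$ sets $\Omega$ occur over all policies. Neither these sets nor the conditional laws on them depend on row $t$.

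Fix such an $\Omega$ with level $\ell\ge2$, the case $\ell=1$ being trivial. Then
$$\Pr(J_t^\ell=i\mid\Omega)=\sum_\kappa\Pr(K_\ell(t)=\kappa\mid\Omega)\,\Pr(J_t^\ell=i\mid\Omega,K_\ell(t)=\kappa).$$
The last factor uses only entries of row $t$ whose keys extend $\kappa$. These factors are thus independent across $\kappa$, lie in $[0,1]$, and have mean $1/\ell$. The squares of their weights sum to at most $n^{-2}$.

By Hoeffding's inequality, a deviation above $n^{-1/4}$ has probability at most $2e^{-2n^{3/2}}$. So (P2) fails with probability at most $2mn4^ne^{-2n^{3/2}}\to0$. We fix a table with both properties. Part (a) follows from (P1).

*Step 4: Two kinds of slots.* Put
$$\iota_t=h(\pi[t])-\mathbb E[h(f_{J_t})\mid\mathcal F_t]\ge0.$$
The keys above level $\ell=\ell_t$ are known, so $\mathcal F_t$ determines which of the following cases holds.

- If $J_t>\ell$, then $J_t$ is known, $\pi[t]=f_{J_t}\ge s_\ell$, and $\iota_t=0$.
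- If $J_t\le\ell$, then $J_t=J_t^\ell$. By (P2), $\pi[t]=s_\ell+o(1)$ and $\iota_t=\frac m\ell I_\ell+o(1)$.

In both cases, monotonicity and boundedness of $\theta$ give
$$\omega-\pi[t]\le\theta_{\ell_t}h(\pi[t])+o(1). \tag{9}$$

For $1\le\ell<m$, let $T_\ell$ be the expected number of slots at level $\ell$. Let $T_m$ and $T_0$ be the expected numbers of active and idle slots at level $m$, respectively. Then $\sum_{\ell=0}^mT_\ell=n$.

Within a 2-interval all keys are fixed, so the level cannot increase. It is therefore constant on all but at most $m$ of the $L$ constituent 1-intervals. By (P1), for $\ell<m$ the expected number of slots with $\ell_t=\ell$ and $J_t\le\ell$ is $\frac\ell mT_\ell+o(n)$. At level $m$, every slot has $J_t\le m$. Hence
$$\mathbb E\sum_{t:\,\ell_t=\ell}\iota_t=I_\ell T_\ell+o(n)\quad(\ell<m),\qquad \mathbb E\sum_{t:\,\ell_t=m}a[t]\,\iota_t=I_mT_m+o(n). \tag{10}$$

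*Step 5: Information balance.* Let $U_\ell=\mathbb E\sum_{t:\,\ell_t=\ell}(1-a[t])h(\pi[t])$. We show that for $1\le j<m$,
$$\sum_{\ell=1}^{j}U_\ell\le\sum_{\ell=1}^{j+1}I_\ell T_\ell+o(n). \tag{11}$$

Fix a $(j+2)$-interval $B$. Let $X_t$ list the states $C[u]$ with $u\in B$, $u<t$ and $\ell_u\le j$. We follow the conditional entropy of this list given the current information.

At the start of $B$ this entropy is zero. At the end of $B$ it is at most $L^{j+1}\ln2$. Indeed, if $u$ is the last slot of $B$ with $\ell_u\le j$, then $K_{j+1}(u)$ is known. Only the entries in the $(j+1)$-interval containing $u$ can remain unknown.

In slot $t$, the observation is $O_t=a[t]C[t]$. Given the realized value of $\mathcal F_t$, the chain rule shows that the expected change in the entropy is
$$H(X_{t+1},O_t\mid X_t,\mathcal F_t)-a[t]\,h(\pi[t]).$$
Conditioning on the full past gives $H(C[t]\mid X_t,\mathcal F_t)\ge h(\pi[t])-\iota_t$. There are three cases.

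Case (1). If $\ell_t\le j$, then $C[t]$ joins the list. The change is at least $(1-a[t])h(\pi[t])-\iota_t$.

Case (2). If $\ell_t=j+1$, the list is unchanged. The change is at least $-a[t]\,\iota_t$.

Case (3). If $\ell_t\ge j+2$, then $K_{j+2}(t)$ is undetermined. This key is the same throughout $B$, so all earlier slots of $B$ also had level at least $j+2$. The list is empty and the change is zero.

Between slots, an oracle answer lowers the entropy by at most its own conditional entropy. Summing over all slots and all $B$, and using (8), we obtain
$$\sum_{\ell=1}^jU_\ell\le\mathbb E\sum_{t:\,\ell_t\le j}\iota_t+\mathbb E\sum_{t:\,\ell_t=j+1}a[t]\,\iota_t+\frac{n\ln2}{L}+o(n).$$
With (10) and $\iota_t\ge0$, this proves (11).

*Step 6: Summation.* Multiply (11) by $\theta_j-\theta_{j+1}\ge0$ for $j<m-1$, and by $\theta_{m-1}$ for $j=m-1$. Adding these inequalities and using $I_1=0$ gives
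$$\sum_{\ell=1}^{m-1}\theta_\ell U_\ell\le\sum_{\ell=2}^m\theta_{\ell-1}I_\ell T_\ell+o(n).$$
We apply (9) below level $m$, and $\pi[t]=s_m+o(1)$ at level $m$, to get
$$\mathbb E\sum_{t<n}(1-a[t])(\omega-C[t])\le(\omega-s_m)T_0+\sum_{\ell=2}^m\theta_{\ell-1}I_\ell T_\ell+o(n).$$
Since the $T_\ell$ sum to $n$, part (b) follows. ∎

### C. Proof of part (i)

*Discretization.* For $u\in(0,1]$, take $f_i(u)=f((i-1+u)/m)$. Both $f$ and $h\circ f$ have bounded variation. So, with $z=\ell/m$ and uniformly over $u$ and $\ell>\sqrt m$,
$$s_{\ell-1}=s(z)+o(1),\qquad s_\ell=s(z)+o(1),\qquad I_\ell=I(z)+o(1)\qquad(m\to\infty).$$
For $\ell\le\sqrt m$, we have $I_\ell\le(\ln2)/\sqrt m$. The function $\theta$ is bounded and uniformly continuous in $(\omega,p)\in[0,1]\times[\beta,(1+b)/2]$. We can therefore fix $m$ so that the maximum in Lemma 2(b) is at most $S_{\min}(\omega)+\epsilon/8$ for all $u$ and $\omega$.

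Take $\eta=\epsilon/(8m)$, and take $n\ge8/\epsilon$ in Lemma 2, as its proof allows. For each $u$, use the first admissible choice among the finitely many families $(J_t)$. This choice is measurable in $u$.

*The channel.* A *frame* with parameters $(u,v)\in(0,1]^2$ consists of this block followed by $n'=\lceil m\eta n\rceil$ filler slots. The filler slots are i.i.d. with mean $f_i(u)$. Their common class $i=i(u,v)$ is chosen so that, for uniform $v$, it has probabilities
$$\frac1{n'}\Big(\frac{n+n'}m-n\,w_i(u)\Big),\qquad i=1,\dots,m.$$
These sum to one and are nonnegative by Lemma 2(a). Given $u$, the class of a uniformly chosen slot of the frame is now exactly uniform.

Give frame $k\in\mathbb Z$ the parameters $(u_0,v_0)+k(\sqrt2,\sqrt3)$ modulo one, with $(u_0,v_0)$ uniform. Let the frames be independent given their parameters, and place the time origin uniformly within a frame. The frame sequence is a factor of the product of an ergodic rotation and an i.i.d. sequence. The resulting channel is therefore stationary and ergodic.

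*Its belief law.* Let $\Theta$ be the process of frame parameters and positions within the frame. Given $\Theta$ and the past, the probability that $C[0]=1$ is $f((i-1+u)/m)$, where $i$ and $u$ are independent and uniform. This probability has law $\nu$.

It remains to remove $\Theta$ from the conditioning. For jointly stationary finite-valued processes $C$ and $Z$, Pinsker's formula [15] for entropy rates states that
$$\bar h(C,Z)=\bar h(Z)+H\big(C[0]\mid(C[t])_{t<0},(Z[t])_{t\in\mathbb Z}\big).$$
Every finite coding $Z$ of $\Theta$ has rate zero, because rotations have zero entropy. Since $\bar h(C)\le\bar h(C,Z)$, conditioning on $Z$ does not lower $H(C[0]\mid(C[t])_{t<0})$. Refining $Z$ shows that conditioning on $\Theta$ does not lower it either. By strict concavity of $h$, the beliefs with and without $\Theta$ agree almost surely. The belief law is thus $\nu$.

*Its rate curve.* Suppose the scheduler is told $\Theta$ and all states before the current frame. Lemma 2(b) still applies to each complete frame, and each filler slot contributes at most one. Since $\eta+n'/n\le3\epsilon/8$, the expected sum in (2) over any $W$ consecutive slots is at most
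$$W\big(S_{\min}(\omega)+\epsilon/2\big)+2(n+n'). \tag{12}$$
The last term covers incomplete frames. Hence (12) holds even if the whole past before the $W$ slots is revealed. Letting $W\to\infty$ and using (3) proves part (i).

### D. Proof of part (ii)

Let $C^{(k)}$ be the stationary Markov chain of order $k$ with the same $(k+1)$-slot marginals as the channel above. It has mean $b$, and its ON probability is always at least $\beta$. Every state of positive probability thus leads to the all-ON state, which has a self-loop. The chain is therefore irreducible and aperiodic on these states.

Its belief law is the law of $\mathbb E[\xi[0]\mid C[-k],\dots,C[-1]]$. By martingale convergence, its genie curve tends uniformly to $G$.

Fix $W$ with $2(n+n')/W\le\epsilon/4$, and let $\bar h_k=H(C[0]\mid C[-k],\dots,C[-1])$. Draw a past from $C$, and continue it for $W$ slots according to either $C$ or $C^{(k)}$. The relative entropy between the two joint laws is $W(\bar h_k-\bar h)$, which tends to zero. By Pinsker's inequality, so does their total variation distance.

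The last $k$ states of this past have the stationary law of $C^{(k)}$. For large $k$, (12) therefore bounds the expected $W$-slot sum for $C^{(k)}$ by $W(S_{\min}(\omega)+\epsilon)$. This holds for all $\omega$ and all policies, even with the past revealed. Cutting a long horizon into pieces of length $W$ completes the proof. ∎

## Appendix D: Proof of Proposition 3

Let $y(z)=b-s(z)$. This function is nonincreasing, $y(1)=0$, and $f-s=-zy'$ almost everywhere. Where $s>0$, differentiation and Pinsker's inequality give
$$I'(z)=D(f(z)\,\|\,s(z))\ge2z^2y'(z)^2\quad\text{a.e.} \tag{13}$$

*The inequality.* Assume $\Delta_G>0$. Let $w=\nu([0,b))\in(0,1)$ and $y_0=y(w)$, so that $\Delta_G=wy_0$. Put $c=\Delta\ln2$ and $B(z)=2\int_w^zu^2y'(u)^2du$. By (13) and Proposition 1 with $\omega=b$,
$$y(z)B(z)\le y(z)I(z)\le c,\qquad w\le z\le1.$$

Let $r(y)=\min\{y,y_0/2\}^2$, so that $\int_0^{y_0}r=y_0^3/6$. Since $B(w)=0$ and $r(0)=0$, integration by parts gives
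$$\int_w^1r(y)^2B'\,dz\le\int_0^{y_0/2}\frac cy\,4y^3\,dy=\frac{c\,y_0^3}6.$$
By the Cauchy–Schwarz inequality,
$$\Big(\frac{y_0^3}6\Big)^2=\Big(\int_w^1r(y)\,y'\,dz\Big)^2\le\int_w^1r(y)^2z^2y'^2\,dz\int_w^1\frac{dz}{z^2}\le\frac{c\,y_0^3}{12}\cdot\frac{1-w}w.$$
Thus $\Delta_G^3\le3c\,w^2(1-w)\le4c/9$, as claimed.

*Sharpness.* Define the concave nondecreasing function
$$Y(\tau)=\begin{cases}\tau^{1/3},&0\le\tau\le1/8,\\(1+4\tau)/3,&1/8\le\tau\le1/2,\\1,&\tau\ge1/2.\end{cases}$$
For $\tau>0$, the integral $\int_\tau^\infty Y'^2$ equals $1/(3Y(\tau))$ on the first piece and $\frac43(1-Y(\tau))$ afterward. Hence $Y(\tau)\int_\tau^\infty Y'^2\le1/3$. For $0<\eta<1/8$, the Lipschitz function $Y_\eta(\tau)=Y(\tau+\eta)-Y(\eta)$ satisfies the same bound.

Set $s(z)=\frac12-\delta\,Y_\eta(1/z-1)$. Since $Y_\eta$ is concave, $zs(z)$ is convex. Its derivative $f$ is nondecreasing, has mean $1/2$, and is uniformly within $O(\delta)$ of $1/2$ for fixed $\eta$. For small $\delta$, it is thus the quantile function of a law to which Proposition 2 applies.

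As $\delta\to0$, we have $h(s)\to\ln2$ and $D(f\|s)=(2+o(1))(f-s)^2$ uniformly. The identity in (13) then gives $I(z)=(2+o(1))\,\delta^2\int_{1/z-1}^\infty Y_\eta'^2$. Therefore
$$S_{\min}(1/2)\le\frac{(2+o(1))\,\delta^3}{3\ln2},\qquad \Delta_G\ge\tfrac23\,y(2/3)=\tfrac23\,\delta\,(1-\eta^{1/3}).$$
Apply Proposition 2(ii) with $\epsilon=\delta^4$. The resulting Markov channels have $\Delta_G\to0$ and
$$\limsup_{\delta\to0}\frac{\Delta}{\Delta_G^3}\le\frac9{4\ln2}\,(1-\eta^{1/3})^{-3}.$$
Letting $\eta\to0$ along a diagonal sequence completes the proof. ∎
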